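# Consensus gain–loss pricing of contingent claims in incomplete diffusion markets under a Lie bracket condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the gain–loss criterion singles out one pricing rule in an incomplete market. The market is frictionless, is driven by a non-degenerate $d$-dimensional diffusion, and has locally smooth, possibly path-dependent coefficients. The stock volatilities need not span $\mathbb R^d$; we require only that they do so together with their Lie brackets. If such a market is free of $\lambda$ gain–loss ratio opportunities for some $\lambda$, then exactly one martingale measure attains the smallest $\lambda$ at every date. This measure is explicit, and any martingale measure with a continuous density coincides with it. It is the same under all beliefs that give a finite best gain–loss ratio and have almost everywhere continuous densities of at most exponential growth. We characterize when the writer's and buyer's prices of all bounded claims meet at the smallest $\lambda$. In a Brownian exchange economy whose pricing kernel is a sufficiently regular function of the terminal state, bounded above and away from zero, two generic stocks suffice for every $d$, and the common price is the equilibrium price.

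## 1. Introduction

Absence of arbitrage determines the price of every contingent claim only when the market is complete [11]. In a market driven by $d$ Brownian motions this takes at least $d$ risky securities. With fewer, the no-arbitrage price interval is often too wide to be useful. Good-deal theories narrow it by also excluding investments that are too attractive, as measured by the Sharpe ratio in Cochrane and Saá-Requejo [6], or by the ratio of expected gain to expected loss in Bernardo and Ledoit [3].

Pınar, Salih and Camcı [18] developed the second criterion on multi-period scenario trees. They call a costless portfolio a $\lambda$ gain–loss ratio opportunity if its expected gain exceeds $\lambda$ times its expected loss. They observed that, as $\lambda$ decreases to the smallest level $\lambda^*$ at which no such opportunity exists, the prices of the writer and the buyer may meet. They interpreted this as a market consensus on the pricing rule. They proved it for one stock and one period, and gave counterexamples with two stocks and with two periods. This leaves three questions. When is there a consensus? Does it survive if investors measure gains and losses with different probabilities? Is the common price the one that an underlying equilibrium would assign? Later work gave little encouragement: Biagini and Pınar [4] extended the duality to continuous time, and showed that the best gain–loss ratio is infinite in the Black–Scholes model and need not be attained when it is finite.

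In this paper we answer the three questions for diffusion markets with locally smooth coefficients whose volatilities satisfy a Lie bracket condition. Our standing economic hypothesis is that of [18], namely $\lambda^*<\infty$. It is a real restriction, but it holds whenever prices come from a kernel that is bounded above and away from zero relative to the investor's benchmark. Our main result, Theorem 2, is that exactly one martingale measure attains the critical level at every date. Its risk premia, including those of risks that cannot be hedged, are obtained by differentiating the coefficients of the stocks. It does not depend on the investor's beliefs, within the class specified in Section 2. If some pricing kernel is a continuous function of the path of the state, then this measure is that kernel (Theorem 1).

We then determine exactly when the condition at time zero alone, which is the one used in [18], gives a unique price for every bounded claim (Theorem 3). In a Brownian exchange economy the bracket condition is also necessary for a belief-independent consensus, and it holds for a generic pair of stocks however many sources of risk there are (Theorem 4). When the equilibrium kernel of this economy is bounded above and away from zero, the critical gain–loss price of every bounded claim is its equilibrium price. The investor who computes it does not need to know preferences or endowments.

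The mechanism is the following. A portfolio that switches rapidly between large positions in two stocks concentrates its value on paths that drift along the Lie bracket of their volatilities. It does not replicate a third security. However, expectations of its value against continuous functions of the path converge to those of a third security. The gain–loss criterion involves only first moments and does not penalize this concentration, so it treats the bracket as if it were traded.

Several ingredients are borrowed. The bracket condition is that of Hörmander [13]. Generating brackets by fast oscillation is a standard device of control theory [14,20], and the genericity of the condition for two vector fields goes back to Lobry [15]. Our path derivatives are a version of Dupire's [9]; brackets of such derivatives are used in [17] to study densities. Unbounded changes of drift are familiar from super-replication [7]. Asking a supremum-norm problem to be solved on every subproblem is Aronsson's idea of an absolute minimizer [2]. Theorem 1 is akin to the discontinuity of Lévy's area as a function of the path [16].

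The closest results in finance concern endogenous completeness. Anderson and Raimondo [1] and Davis and Obłój [8] obtain unique prices from $d$ securities whose gradients are independent at one point. We use their analyticity argument, with two securities and brackets in place of linear independence; our markets remain incomplete. He and Leland [12] use path independence to relate stock dynamics to a representative agent's preferences, and the recovery literature [5,19] infers beliefs from a full set of state prices. Here the state prices are the unknowns. To our knowledge, no earlier theorem obtains uniqueness of the critical gain–loss measure from a bracket condition.

The paper is arranged as follows. Section 2 describes the market. Section 3 introduces brackets of returns. Section 4 proves the main theorem, and Section 5 treats the prices of writers and buyers, with examples. Section 6 studies the exchange economy. Section 7 shows that, for bounded stock prices, the linear programs of [18] converge to the unique critical price when there is one. Two technical proofs are in the Appendix.

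## 2. The diffusion market, beliefs and martingales

Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\mathbb R^d$ with $\omega_0=0$, with the supremum norm $\|\omega\|$. The coordinate process $X$ is the state of the economy. Under $P$ it solves
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t ,$$
where $B$ is a $d$-dimensional Brownian motion. The coefficients are Borel and uniformly Lipschitz in the state, and $b(t,0)$, $\sigma$ and $\sigma^{-1}$ are bounded. The completed filtration $(\mathscr F_t)$ of $X$ is also that of $B$, so every local martingale is continuous and is a stochastic integral of $B$. For processes, "a.e." refers to $dt\otimes P$. We write $\mathscr E$ for the stochastic exponential and $C$ for constants.

There is a riskless numéraire, and there are $J$ stocks with discounted prices
$$dS_t=\mu_t\,dt+\Sigma_t\,dB_t .$$
Here $\mu$ and the $J\times d$ matrix $\Sigma$ are progressively measurable. The density process of a probability $Q$ equivalent to $P$ has the form $D^Q=\mathscr E(-\int m^Q\cdot dB)$, where $m^Q$ is the market price of risk. We call such a $Q$ a *martingale measure* if $S$ is a local $Q$-martingale, that is, if $\mu=\Sigma m^Q$ a.e.

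Let $\mathscr C$ be the set of Borel functions $\varphi$ on $\Omega$ that are continuous at $P$-almost every path and satisfy $|\varphi(\omega)|\le Ce^{C\|\omega\|}$ for some $C$. They have finite moments of all orders. A *belief* is an almost surely positive $\psi\in\mathscr C$ with $\mathbb E\psi=1$. An investor with belief $\psi$ computes gains and losses under $P^\psi=\psi P$. One may also read $\psi$ as a benchmark pricing kernel in the sense of [3]. The case studied in [18] is $\psi=1$.

Fix a belief. For a martingale measure $Q$ put $Y^Q=dQ/dP^\psi=D^Q_T/\psi$. Let $L_t^Q$ be the largest $\mathscr F_t$-measurable random variable below $Y^Q$, and $U_t^Q$ the smallest one above it. Thus $L^Q_t$ increases and $U^Q_t$ decreases with $t$. Set
$$\Lambda_t(Q)=U^Q_t/L^Q_t .$$
As in [18], $Q$ is *$\lambda$-compatible* if $\Lambda_0(Q)\le\lambda$. Let $\mathscr M(\lambda)$ be the set of $\lambda$-compatible martingale measures, and put
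$$\mathscr M=\bigcup_{\lambda<\infty}\mathscr M(\lambda),\qquad \lambda^*=\inf_{Q\in\mathscr M}\Lambda_0(Q).$$

The financial meaning of these sets is known [3,4,18], and we recall it. Let $\mathscr K$ be the linear space of terminal gains of bounded elementary strategies, and let $\Phi_\lambda(H)=\mathbb E^\psi[H^+]-\lambda\mathbb E^\psi[H^-]$. A *$\lambda$ gain–loss ratio opportunity* is a $K\in\mathscr K$ with $\Phi_\lambda(K)>0$. The writer's price of a bounded discounted claim $F$ is the infimum of those $x$ for which $\Phi_\lambda(x+K-F)\ge0$ for some $K\in\mathscr K$. The buyer's price is minus the writer's price of $-F$.

**Proposition 1.** *Suppose $\mathbb E^\psi\sup_t|S_t|<\infty$, and let $\lambda\ge1$. There is no $\lambda$ gain–loss ratio opportunity if and only if $\mathscr M(\lambda)\ne\emptyset$. In that case the buyer's and writer's prices of $F$ are the infimum and the supremum of $\mathbb E^Q F$ over $\mathscr M(\lambda)$.*

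**Proof.** We have $\Phi_\lambda(H)=\min\{\mathbb E^\psi[YH]:1\le Y\le\lambda\}$, a minimum over a weak* compact convex set. The minimax theorem gives
$$\sup_{K\in\mathscr K}\Phi_\lambda(H+K)=\min\{\mathbb E^\psi[YH]:1\le Y\le \lambda,\ \mathbb E^\psi[YK]=0\text{ for all }K\in\mathscr K\},$$
with $\min\emptyset=+\infty$. After normalization, the variables $Y$ on the right are exactly the densities of the members of $\mathscr M(\lambda)$. Taking $H=0$ proves the first assertion. For $H=x-F$, the right side is positive when $x>\sup_{\mathscr M(\lambda)}\mathbb E^QF$ and negative when $x$ is below this supremum. $\square$

From now on we work with the sets $\mathscr M(\lambda)$. The integrability condition of Proposition 1 is understood whenever we speak of opportunities or of writers and buyers.

**Definition 1.** A measure $Q\in\mathscr M$ is *critical at time $t$* if $\Lambda_t(Q)\le\Lambda_t(Q')$ almost surely for every $Q'\in\mathscr M$. It is a *consensus measure* if it is critical at every $t\in[0,T]$.

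The measures critical at time zero form $\mathscr M(\lambda^*)$. A consensus measure remains optimal when the investor repeats the search for the smallest $\lambda$ at any later date.

## 3. Lie brackets of returns and martingales

Call a Borel map $f:[0,T]\times\Omega\to\mathbb R$ a *Lipschitz functional* if it is bounded and
$$|f(t,\omega)-f(t,\omega')|\le C\sup_{v\le t}|\omega_v-\omega'_v|.$$

**Definition 2.** A process $f$ is *smooth* if there are Lipschitz functionals $f_\alpha$ and bounded progressive processes $\dot f_\alpha$, indexed by the finite words $\alpha$ in $1,\dots,d$, such that $f_\emptyset=f$ and
$$df_\alpha(t,X)=\dot f_\alpha\,dt+\sum_{i=1}^d f_{\alpha i}(t,X)\,dX^i_t. \tag{1}$$
We write $\partial_if=f_i$, and $\partial_u=\sum_iu^i\partial_i$ for a vector process $u$.

The continuous process $\partial_if$ is determined by the covariation of $f$ with $X$. By Itô's formula, the smooth processes form an algebra on which each $\partial_i$ obeys the product rule. An example is $\chi(t,X_t,\int_0^tc(X_v)\,dv)$ with $\chi\in C_c^\infty$ and $c$ bounded and Lipschitz. For this process $\partial_i$ is the ordinary derivative in $X^i_t$.

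A *return* is a bounded progressive process $\xi=(u,r)$ with values in $\mathbb R^d\times\mathbb R$. It describes a fund whose value $V^\xi$ solves
$$dV^\xi/V^\xi=r\,dt+(\sigma^{-1}u)\cdot dB,\qquad V^\xi_0=1 .$$
Thus $r$ is the risk premium of the fund and $u$ is its covariance with the state. We put $V^\xi_{s,t}=V^\xi_t/V^\xi_s$. The return is *traded* if it lies a.e. in the span of the $J$ vectors
$$(\sigma\Sigma_j^\top,\ \mu_j),\qquad j=1,\dots,J, \tag{2}$$
where $\Sigma_j$ is the $j$th row of $\Sigma$. Then $V^\xi$ is the value of a self-financing portfolio.

For any return and any martingale measure $Q$, the drift of $D^QV^\xi$ is $D^QV^\xi(r-m^Q\cdot\sigma^{-1}u)$. Traded returns satisfy
$$r=m^Q\cdot\sigma^{-1}u\quad\text{a.e.}, \tag{3}$$
so for them $D^QV^\xi$ is a local martingale.

The *bracket* of two smooth returns $\xi=(u,r)$ and $\xi'=(u',r')$ is the smooth return
$$[\xi,\xi']=\big(\partial_uu'-\partial_{u'}u,\ \ \partial_ur'-\partial_{u'}r\big). \tag{4}$$
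Let $\mathscr L_1$ be the space of smooth traded returns. Let $\mathscr L_{k+1}$ consist of the sums of a member of $\mathscr L_k$ and finitely many brackets of members of $\mathscr L_k$, and put $\mathscr L=\bigcup_k\mathscr L_k$. The identity
$$f[\xi,\xi']=[f\xi,\xi']+(\partial_{u'}f)\,\xi$$
shows by induction that each $\mathscr L_k$ is stable under multiplication by smooth processes. Finally, $\overline{\mathscr L}$ denotes the set of finite sums $\sum_ka_k\xi_k$ with $\xi_k\in\mathscr L$ and $a_k$ bounded and progressive.

**Assumption 1** (local smoothness). There is a sequence of smooth returns whose values span a.e. the same space as the vectors (2).

**Assumption 2** (bracket condition). There is a sequence $(u_k,r_k)\in\mathscr L$ such that the vectors $u_k$ span $\mathbb R^d$ a.e.

Both assumptions are local. Suppose, for instance, that the vectors (2) are $C^\infty$ functions of $(t,X_t)$ on an open set which contains $(t,X_t)$ a.e. Multiplying them by cutoff functions gives Assumption 1. Assumption 2 then holds if the vector fields $\sigma\Sigma_j^\top$ and their ordinary iterated Lie brackets in the state variable span $\mathbb R^d$ at $(t,X_t)$ a.e.

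The next proposition makes precise the sense in which brackets are traded. Its proof is in the Appendix.

**Proposition 2.** *Let $s\in[0,T]$, $A\in\mathscr F_s$ and $\varphi\in\mathscr C$. For every $\xi\in\overline{\mathscr L}$ there are traded returns $\xi_n$ such that*
$$\mathbb E[1_A\varphi V^{\xi_n}_{s,T}]\to\mathbb E[1_A\varphi V^{\xi}_{s,T}] .$$

**Definition 3.** A martingale measure $Q$ is a *bracket measure* if (3) holds for every $(u,r)\in\mathscr L$.

Under Assumption 2 these linear equations determine $m^Q$. Hence there is at most one bracket measure, and we denote it by $Q^*$. It assigns the premium $\partial_ur'-\partial_{u'}r$ to the possibly unhedgeable exposure $\partial_uu'-\partial_{u'}u$. Its definition does not involve the belief $\psi$.

**Theorem 1.** *Let Assumption 2 hold. If a martingale measure $Q$ has a lower semicontinuous density $G:\Omega\to[0,\infty]$ with respect to $P$, then $Q$ is the bracket measure. In particular, at most one martingale measure has a density that is continuous at almost every path.*

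**Proof.** For traded $\xi$ the positive local martingale $D^QV^\xi$ is a supermartingale. Therefore
$$\mathbb E[1_AGV^\xi_{s,T}]\le\mathbb E[1_AD^Q_s],\qquad A\in\mathscr F_s. \tag{5}$$
The function $G$ is an increasing limit of non-negative bounded continuous functions. Applying Proposition 2 to each of them, and then monotone convergence, extends (5) to all $\xi\in\overline{\mathscr L}$.

Now take $\xi\in\mathscr L$ and use (5) with the returns $\pm1_{[0,t]}\xi$, for $s\le t\le T$. It follows that $D^QV^{\xi}$ and $D^QV^{-\xi}$ are both supermartingales. Both drifts are thus non-positive, which gives (3). For the last assertion, a non-negative function agrees with its lower semicontinuous envelope at every point of continuity. $\square$

An incomplete market still has infinitely many martingale measures. The theorem says that, under the bracket condition, all but at most one of them have discontinuous densities.

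## 4. Seeking the smallest λ at every date

We now come to the main result. It does not assume that a continuous kernel exists. Quantities attached to $Q^*$ carry a star.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\psi$ be a belief for which $\lambda^*<\infty$.*

1. *The bracket measure $Q^*$ exists and belongs to $\mathscr M$.*
2. *For every $Q\in\mathscr M$ and every $t$, with $N_t=D^Q_t/D^*_t$,*
$$L^Q_t\ \le\ N_tL^*_t\ \le\ N_tU^*_t\ \le\ U^Q_t\quad\text{almost surely}. \tag{6}$$
3. *$Q^*$ is the unique consensus measure, and $\lambda^*=\Lambda_0(Q^*)$.*

*In particular, all beliefs with $\lambda^*<\infty$ have the same consensus measure.*

**Proof.** Fix $Q\in\mathscr M$ and omit it from the notation $D,Y,L,U$.

*Step 1: bounds on expected values.* For traded $\xi$, both $D$ and $V^\xi$ have square integrable suprema, so $DV^\xi$ is a martingale. Hence $\mathbb E[Y\psi V^\xi_{s,T}|\mathscr F_s]=D_s$. If $c$ is a constant and $A\in\mathscr F_s$ is contained in $\{L_s\ge c\}$, we get
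$$c\,\mathbb E[1_A\psi V^\xi_{s,T}]\le\mathbb E[1_AD_s].$$
The reverse inequality holds if $A\subset\{U_s\le c\}$. By Proposition 2 both inequalities extend to $\overline{\mathscr L}$. Letting $A$ vary and $c$ run over the positive rationals, we obtain
$$L_s\,\mathbb E[\psi V^\xi_{s,T}|\mathscr F_s]\ \le\ D_s\ \le\ U_s\,\mathbb E[\psi V^\xi_{s,T}|\mathscr F_s],\qquad \xi\in\overline{\mathscr L}. \tag{7}$$

*Step 2: a price for every risk.* Suppose $(0,r)\in\overline{\mathscr L}$. Then $(0,k|r|)\in\overline{\mathscr L}$ for every $k$, and (7) gives
$$\mathbb E\Big[\psi\exp\Big(k\int_0^T|r|\,dt\Big)\Big]\le1/L_0 .$$
Letting $k\to\infty$ shows that $r=0$ a.e.

By Assumption 2 we can partition $[0,T]\times\Omega$, up to a null set, into countably many progressive sets on each of which a fixed $d$-tuple of the $u_k$ has determinant bounded away from zero. On each piece define $m$ by the corresponding $d$ equations $r_k=m\cdot\sigma^{-1}u_k$. This definition does not involve $Q$. Let $\Gamma_n$ be the union of the first $n$ pieces. By Cramer's rule $m$ is bounded on $\Gamma_n$, and
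$$\xi(w):=(\sigma w,\ m\cdot w)\in\overline{\mathscr L}$$
for every bounded progressive $w$ that vanishes outside $\Gamma_n$. The value of this return is $\mathscr E(\int w\cdot(dB+m\,dt))$.

For $(u,r)\in\mathscr L$, the return $1_{\Gamma_n}(u,r)-\xi(1_{\Gamma_n}\sigma^{-1}u)$ belongs to $\overline{\mathscr L}$ and has first component zero. It therefore vanishes, and so
$$r=m\cdot\sigma^{-1}u\quad\text{a.e., for all }(u,r)\in\mathscr L. \tag{8}$$
Assumption 1 now gives $\mu=\Sigma m$ a.e.

*Step 3: $m$ is square integrable in time.* Put $M^n=\int1_{\Gamma_n}m\cdot dB$. The terminal value of the return $\xi(1_{\Gamma_n}m)$ is $\exp(M^n_T+\frac12\langle M^n\rangle_T)$. Markov's inequality for $\mathscr E(-M^n/2)_T$ gives
$$P\big(M^n_T+\tfrac14\langle M^n\rangle_T<-x\big)\le e^{-x/2}.$$
Consequently these terminal values tend to infinity in probability on the event $\{\int_0^T|m|^2dt=\infty\}$. By (7) and Fatou's lemma this event is null. Thus
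$$D^*=\mathscr E\Big(-\int m\cdot dB\Big)$$
is a strictly positive local martingale on $[0,T]$.

*Step 4: the lower bound.* Fix $s$ and put
$$W=\frac{\psi D^*_s}{D^*_TD_s}.$$
Let $H$ be a martingale that is bounded and bounded away from zero, say $dH=H\gamma\cdot dB$. By Itô's formula, $V=H/D^*$ satisfies $dV/V=w\cdot(dB+m\,dt)$ with $w=\gamma+m$. Let $w_n=w1_{\Gamma_n}1_{\{|w|\le n\}}$ and $V^n=V^{\xi(w_n)}$. Since $\int_0^T(|w|^2+|m|^2)\,dt<\infty$, we have $V^n_{s,t}\to V_t/V_s$ uniformly in $t\in[s,T]$, in probability.

The first inequality of (7) and Fatou's lemma give $L_s\mathbb E[H_TW|\mathscr F_s]\le H_s$. Hence $\mathbb E[H_TL_sW]\le\mathbb E H_T$. We may take $H_T=\varepsilon+1_A$ for any $A\in\mathscr F_T$ and let $\varepsilon\downarrow0$. This yields
$$L_sW\le1\quad\text{almost surely}. \tag{9}$$

*Step 5: the upper bound.* Put $\psi_t=\mathbb E[\psi|\mathscr F_t]$. For $s=0$, (9) says that $D^*_T\ge L_0\psi$. As $D^*$ is a continuous supermartingale, $D^*_t\ge L_0\psi_t$ for all $t$.

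Return to a general $s$, keep the notation of Step 4, and let
$$\tau_n=\inf\{t\ge s:V^n_{s,t}\ge2V_t/V_s\}\wedge T .$$
Then $P(\tau_n=T)\to1$. The second inequality of (7), for the return $\xi(w_n1_{(s,\tau_n]})$, gives
$$D_s\le U_s\,\mathbb E[\psi_{\tau_n}V^n_{s,\tau_n}|\mathscr F_s].$$
The integrand converges in probability to $\psi V_T/V_s$. It is bounded by the finite $\mathscr F_s$-measurable variable $2\|H_T\|_\infty/(L_0V_s)$. Dominated convergence along a subsequence gives $H_s\le U_s\mathbb E[H_TW|\mathscr F_s]$. By (9), $U_sW$ is bounded, so the same choice of $H_T$ as before yields
$$U_sW\ge1\quad\text{almost surely}. \tag{10}$$

*Step 6: existence.* With $Y^*=D^*_T/\psi$ and $N_s=D_s/D_s^*$, inequalities (9) and (10) read
$$L_s\le N_sY^*\le U_s. \tag{11}$$
At $s=0$ this gives $L_0\le Y^*\le U_0$. At a general $s$ it then gives $D^*_s\le(U_0/L_0)D_s$. Hence $D^*$ has an integrable supremum and is a martingale. By Step 2, $Q^*=D^*_TP$ is a martingale measure and is the bracket measure. It belongs to $\mathscr M$, and (11) gives (6). It follows from (6) that $\Lambda_t(Q^*)\le\Lambda_t(Q)$. Since $Q\in\mathscr M$ was arbitrary, $Q^*$ is a consensus measure.

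*Step 7: uniqueness.* Suppose $Q$ is also a consensus measure. Then $\Lambda_t(Q)=\Lambda_t(Q^*)$, so the two outer inequalities of (6) are equalities. Almost surely,
$$\log N_t=\log L^Q_t-\log L^*_t$$
for all rational multiples $t$ of $T$ in $[0,T]$. On these dates the right side is a difference of two bounded non-decreasing functions. As $N$ is continuous, it has finite variation on $[0,T]$. But $N$ is a $Q^*$-martingale, being the density process of $Q$ with respect to $Q^*$. Therefore $N\equiv1$ and $Q=Q^*$. $\square$

One consequence is that the market has the same critical level $\lambda^*$ as the complete market in which every claim is priced by $Q^*$. Under the bracket condition, the missing securities do not lower the best gain–loss ratio.

## 5. Prices of writers and buyers at the critical level

The price interval of [18] uses criticality at time zero only. It reduces to a point for every bounded claim exactly when $\mathscr M(\lambda^*)=\{Q^*\}$. To decide when this happens, define
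$$R_t=\{L^*_t>L^*_0\ \text{ and }\ U^*_t<U^*_0\}.$$
This is the event that, by time $t$, both extremes of $Y^*$ have become impossible to approach.

**Theorem 3.** *Under the hypotheses of Theorem 2, the following are equivalent.*

1. *$\mathscr M(\lambda^*)=\{Q^*\}$.*
2. *For every $t<T$, almost surely on $R_t$, the matrix $\Sigma_v$ has rank $d$ for almost every $v\in(t,T)$.*

*When $J<d$, they hold if and only if $P(R_t)=0$ for all $t<T$.*

**Proof.** Assume the second condition and let $Q\in\mathscr M(\lambda^*)$. At time zero, (6) forces $L_0^Q=L_0^*$ and $U_0^Q=U_0^*$. At time $t$ it then gives
$$L^*_0/L^*_t\le N_t\le U^*_0/U^*_t .$$
Let $\tau_L$ be the infimum of the rational multiples $t$ of $T$ in $[0,T]$ at which $L^*_t>L^*_0$, with $\inf\emptyset=T$. This is a stopping time. By continuity, $N\ge1$ on $[0,\tau_L]$. Since $N$ is a $Q^*$-martingale starting at one, $N=1$ on this interval. The same holds on $[0,\tau_U]$, where $\tau_U$ is defined from the inequality $U^*_t<U^*_0$.

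After $\tau_L\vee\tau_U$, our assumption says that $\Sigma$ has rank $d$ a.e. The equation $\Sigma(m^Q-m^*)=0$ then gives $m^Q=m^*$, so $N$ stays constant. Hence $Q=Q^*$.

Conversely, suppose the second condition fails at $t$. For some $\delta>0$, the set of $(v,\omega)$ with
$$v>t,\qquad L^*_t\ge(1+\delta)L^*_0,\qquad(1+\delta)U^*_t\le U^*_0,\qquad\operatorname{rank}\Sigma_v<d$$
has positive measure. Choose a progressive $\gamma$ that is a unit vector in $\ker\Sigma$ on this set and is zero elsewhere. Let $N$ be $\mathscr E(\int\gamma\cdot(dB+m^*dv))$, stopped when it leaves $((1+\delta)^{-1},1+\delta)$. Then $N_TQ^*$ is a martingale measure different from $Q^*$. Its density $N_TY^*$ with respect to $P^\psi$ lies in $[L_0^*,U_0^*]$, so it belongs to $\mathscr M(\lambda^*)$. $\square$

In the most common case we can describe the price intervals at every level.

**Corollary 1.** *In addition to the hypotheses of Theorem 2, suppose that $L^*_t=L^*_0$ and $U^*_t=U^*_0$ for all $t<T$. This holds if $Y^*$ is a function of $X_T$ and, for each $t<T$, the law of $X_T$ given $\mathscr F_t$ is equivalent to Lebesgue measure. Then every $Q\in\mathscr M$ satisfies*
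$$\Lambda_0(Q)=\lambda^*\,\frac{\operatorname{ess\,sup}dQ/dQ^*}{\operatorname{ess\,inf}dQ/dQ^*}. \tag{12}$$
*For $\lambda\ge\lambda^*$, $Q\in\mathscr M(\lambda)$ and bounded $F$,*
$$|\mathbb E^QF-\mathbb E^{Q^*}F|\le\Big(1-\frac{\lambda^*}{\lambda}\Big)(\operatorname{ess\,sup}F-\operatorname{ess\,inf}F).$$

**Proof.** By (6), $L^Q_0/L^*_0\le N_t\le U^Q_0/U^*_0$ for $t<T$, and by continuity also for $t=T$. This proves "$\ge$" in (12). The reverse inequality follows from $Y^Q=N_TY^*$. Since $\operatorname{ess\,sup}N_T\ge1$, (12) gives $N_T\ge\lambda^*/\lambda$ for $Q\in\mathscr M(\lambda)$. So $Q$ is a mixture of $Q^*$, with weight $\lambda^*/\lambda$, and another probability. $\square$

By (12), an investor with belief $\psi$ and parameter $\lambda$ quotes exactly the prices of an investor who uses $Q^*$ as benchmark and has parameter $\lambda/\lambda^*$. The belief matters only through the number $\lambda^*$.

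**Example 1.** Let $X=B$, $d=3$, $T=1$ and $\psi=1$. Let $g(z)=6$ for $z<0$ and $g(z)=1$ otherwise. Put $h(t,z)=\mathbb E\,g(z+B^3_{1-t})$ and $\kappa=-\partial_z\log h(t,B^3_t)$. There are two stocks:
$$dS^1=dB^1,\qquad dS^2=dB^2+B^1\,(dB^3+\kappa\,dt).$$
With $e_i$ denoting the unit vectors, the vectors (2) are $(e_1,0)$ and $(e_2+B^1e_3,\ B^1\kappa)$. Their bracket is $(e_3,\kappa)$, so Assumptions 1 and 2 hold.

The density $g(B^3_1)/3.5$ has price of risk $\kappa e_3$ and defines a martingale measure. By Theorem 1 this measure is $Q^*$, and by Theorem 2, $\lambda^*=6$. It is not the minimal martingale measure [10], because $\kappa e_3$ is not in the row space of $\Sigma$.

Consider the claim that pays one if $B^3_1<0$. For each real $k$, the price of risk $(0,(\kappa-k)B^1,k)$ defines a martingale measure; to see that its density has mean one, condition on $(B^1,B^3)$. Under this measure $B^3$ has drift $-k$. The no-arbitrage prices therefore fill the interval $(0,1)$.

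By (12), the gain–loss interval is contained in $[36/(36+\lambda);\ \lambda/(1+\lambda)]$. It lies in $[0.81;0.89]$ for $\lambda=8$ and in $[0.83;0.88]$ for $\lambda=7$. At $\lambda^*=6$ the writer and the buyer agree on $6/7$.

**Example 2.** In Example 1, replace $g$ by a continuous strictly decreasing function with limits $6$ and $1$. Extend the horizon to $T=2$, with $\kappa=0$ after time one. Again $Y^*$ is proportional to $g(B^3_1)$ and $\lambda^*=6$. Now $P(R_1)=1$, so by Theorem 3 some claims have a non-trivial price interval at $\lambda^*$. This is the kind of failure found in Example 5 of [18]. Nevertheless $Q^*$ is the only consensus measure: every other member of $\mathscr M(\lambda^*)$ ceases to be critical at some later date.

## 6. Two stocks in an economy with many sources of risk

So far the stock dynamics were given. We now derive them from dividends. Let $X=B$. Let $g:\mathbb R^d\to(0,\infty)$ be Borel and continuous Lebesgue-almost everywhere, with $\mathbb E\,g(B_T)=1$. Let $f_1,\dots,f_J$ be Borel functions, and suppose that $g$ and the $|gf_j|$ are bounded by $Ce^{C|x|}$. Put
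$$Q^g=g(B_T)P,\qquad S^j_t=\mathbb E^{Q^g}[f_j(B_T)\,|\,\mathscr F_t].$$
These are the equilibrium prices of a representative-agent exchange economy with terminal dividends $f_j(B_T)$ and normalized marginal utility $g(B_T)$. For $t<T$ we have $S^j_t=p_j(t,B_t)$, where
$$h(t,x)=\mathbb E\,g(x+B_{T-t}),\qquad p_j(t,x)=\frac{\mathbb E\,(gf_j)(x+B_{T-t})}{h(t,x)} .$$
We say that a family of vector fields is *bracket generating* at a point if the fields and their iterated Lie brackets span $\mathbb R^d$ there.

**Theorem 4.** *In this economy the following are equivalent.*

- *(a) For some $t\in(0,T)$, the fields $\nabla p_1(t,\cdot),\dots,\nabla p_J(t,\cdot)$ are bracket generating at some point.*
- *(b) $Q^g$ is the only martingale measure with a density in $\mathscr C$.*
- *(c) For every belief with $\lambda^*<\infty$, $Q^g$ is the unique consensus measure.*

*They hold if $g$ and the $f_j$ are $C^\infty$ near some point $x_0$ and $\nabla f_1,\dots,\nabla f_J$ are bracket generating at $x_0$. For $J=2$ and any $d$, this last condition holds unless the derivatives of $(f_1,f_2)$ at $x_0$ of order at most $d$ lie in a certain proper algebraic set.*

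*Suppose (a) holds and $\psi=g_0(B_T)$ is a belief such that $g/g_0$ is bounded above and away from zero. Then*
$$\lambda^*=\frac{\operatorname{ess\,sup}g/g_0}{\operatorname{ess\,inf}g/g_0},\qquad\mathscr M(\lambda^*)=\{Q^g\}.$$

**Proof.** The Gaussian integrals above extend holomorphically in $(t,x)$, so $h$ and the $p_j$ are real analytic on $(0,T)\times\mathbb R^d$; compare [8, Section 4.1]. The vectors (2) are $(\nabla p_j,\,-\nabla p_j\cdot\nabla\log h)$, so Assumption 1 holds.

Under (a), some determinant formed from $d$ of the fields $\nabla p_j$ and their iterated brackets is non-zero at one point. Being analytic, it is non-zero outside a Lebesgue null set. This gives Assumption 2. Theorem 1 then shows that $Q^g=Q^*$ and proves (b), and Theorem 2 proves (c).

Suppose (c) holds, and let $Q$ be a martingale measure with density in $\mathscr C$. Take this density as the belief. Then $Y^Q=1$, so $Q$ is a consensus measure and $Q=Q^g$. Thus (c) implies (b). That (b) implies (a) is proved in the Appendix.

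Next suppose that $g$ and the $f_j$ are smooth near $x_0$. Write each of $g$ and $gf_j$ as a $C_c^\infty$ function plus a function vanishing near $x_0$. As $t\uparrow T$, all spatial derivatives at $x_0$ of the Gaussian average of the second part tend to zero. Those of the first part tend to its own derivatives. Hence every spatial derivative of $p_j(t,\cdot)$ at $x_0$ converges to that of $f_j$. A non-zero determinant of brackets of the $\nabla f_j$ at $x_0$ therefore gives (a) for $t$ near $T$.

For $J=2$, let $v_0=\nabla f_2$ and $v_{k+1}=[\nabla f_1,v_k]$. The determinant of $v_0,\dots,v_{d-1}$ at $x_0$ is a polynomial in the derivatives of $(f_1,f_2)$ of order at most $d$. To see that it is not the zero polynomial, choose a basis $\beta_1,\dots,\beta_d$ such that the numbers $\beta_1\cdot\beta_i$ are distinct. For $f_1=\beta_1\cdot x$ and $f_2=\sum_ie^{\beta_i\cdot x}$ we get
$$v_k=\sum_{i=1}^d(\beta_1\cdot\beta_i)^k\,e^{\beta_i\cdot x}\,\beta_i , \tag{13}$$
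and these vectors are independent by the Vandermonde determinant.

The final assertion follows from Theorem 2 and Corollary 1, since $Q^g\in\mathscr M$ and $Y^*=(g/g_0)(B_T)$. $\square$

For $d\ge2$, condition (a) cannot hold with one stock, so two is the smallest number for which (b) or (c) is possible.

**Example 3.** Let $d$ firms pay the lognormal dividends $e^{\beta_i\cdot B_T}$, with the $\beta_i$ as in the proof. The distinctness condition says that the covariances of the first log-dividend with the $d$ log-dividends are all different. Suppose that only the first firm and the market index are traded, so that
$$f_1=e^{\beta_1\cdot x},\qquad f_2=\sum_ie^{\beta_i\cdot x}.$$
Multiplying a vector field by a positive smooth function does not affect bracket generation, so (13) applies.

Let $g$ be as above, bounded above and away from zero, and smooth near one point. Then the parameter $\lambda^*$ implied by these two securities under $P$ is $\operatorname{ess\,sup}g/\operatorname{ess\,inf}g$. At that level the writer and the buyer of any bounded claim, for instance a put on a firm that is not traded, agree on its equilibrium price.

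## 7. Scenario trees with proportional transaction costs

We finally show that the linear programs of [18] compute the common price in the limit. Take $\psi=1$, and suppose that the stock prices are bounded above and away from zero. This is compatible with Theorem 4, whose condition on dividends is local.

The $n$th tree has a finite set of dates $\mathbb T_n$ containing $0$ and $T$. Its nodes at $t\in\mathbb T_n$ are the non-null atoms of a finite $\sigma$-field $\mathscr G^n_t\subset\mathscr F_t$. The date sets increase with $n$ and their union is dense. The $\sigma$-fields increase with $t$ and with $n$, and for each date $t$ they generate $\mathscr F_t$ up to null sets. The quoted prices $S^n_t$ are $\mathscr G^n_t$-measurable and satisfy $|\log(S^{n,j}_t/S^j_t)|\le\delta_n$. Such trees are obtained by rounding $X$ and $\log S$ on nested finite grids. Purchases and sales incur proportional costs $\eta_n,\zeta_n\to0$ that cover the rounding error:
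$$1+\eta_n\ge e^{2\delta_n},\qquad1-\zeta_n\le e^{-2\delta_n}.$$

By [18, Theorem 5 and Proposition 4], this tree has no $\lambda$ gain–loss ratio opportunity if and only if there is a $\mathscr G^n_T$-measurable $Y$ such that, with $Q=YP/\mathbb EY$,
$$1\le Y\le\lambda,\qquad(1-\zeta_n)S^n_t\le\mathbb E^Q[S^n_T|\mathscr G^n_t]\le(1+\eta_n)S^n_t\quad(t\in\mathbb T_n). \tag{14}$$
The price interval of a claim is the range of its expectation over these $Q$. Let $\lambda^*_n$ be the least $\lambda\ge1$ for which (14) is feasible.

**Theorem 5.** *In this setting, assume the hypotheses of Theorem 2 and the equivalent conditions of Theorem 3. Then $\lambda^*_n\le\lambda^*$ and $\lambda^*_n\to\lambda^*$. If $\lambda_n\ge\lambda^*_n$ and $\lambda_n\to\lambda^*$, then for every bounded $F$ both ends of the level-$\lambda_n$ price interval of $\mathbb E[F|\mathscr G^n_T]$ converge to $\mathbb E^{Q^*}F$.*

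**Proof.** The bounded process $S$ is a $Q^*$-martingale, so $\mathbb E^{Q^*}[S_T|\mathscr G^n_t]=\mathbb E^{Q^*}[S_t|\mathscr G^n_t]$. Using the rounding bound at $t$ and at $T$, we see that $\mathbb E[Y^*/L^*_0\,|\,\mathscr G^n_T]$ satisfies (14) with $\lambda=\lambda^*$. Hence $\lambda^*_n\le\lambda^*$.

Now let $Y^n$ satisfy (14) at bounded levels $\lambda_n$. Every subsequence has a further subsequence along which $\lambda_n\to\lambda$ and $Y^n\to Y$ weakly in $L^2$, with $1\le Y\le\lambda$. For $t\in\mathbb T_k$, $A\in\mathscr G^k_t$ and $n\ge k$, (14) gives
$$|\mathbb E[Y^n1_A(S_T-S_t)]|\le C(\eta_n+\zeta_n+\delta_n).$$
Thus $\mathbb E[Y1_A(S_T-S_t)]=0$. By a monotone class argument and continuity of $S$, the measure $Q=YP/\mathbb EY$ is a martingale measure. So $Q\in\mathscr M(\lambda)$ and $\lambda\ge\lambda^*$. Taking $\lambda_n=\lambda^*_n$ proves that $\lambda_n^*\to\lambda^*$.

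If $\lambda_n\to\lambda^*$, then every such limit $Q$ equals $Q^*$. The price given by $Y^n$ is $\mathbb E[Y^nF]/\mathbb EY^n$, which therefore converges to $\mathbb E^{Q^*}F$. Apply this to the $Y^n$ that attain the ends of the interval. $\square$

## 8. Conclusions

We showed that a smooth diffusion market which satisfies a bracket condition, and is free of gain–loss ratio opportunities at some level, has exactly one martingale measure that is critical at every date. This measure is common to all beliefs in our class that give a finite critical level, and it coincides with any continuous pricing kernel. We also determined when criticality at the initial date already gives unique prices. In a Brownian exchange economy, two generic stocks are enough for the criterion to recover all equilibrium prices, provided the kernel is regular and comparable to the benchmark. The argument uses unrestricted leverage and continuous trading. We have not shown that optimal hedges exist at the critical level, and we give no rate of convergence for the scenario trees.

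## Appendix A

**Proof of Proposition 2.** Fix $s$, $A$ and $\varphi$, and put $\Pi(\xi)=\mathbb E[1_A\varphi V^\xi_{s,T}]$. Let $\xi^0$, $\xi=(u,r)$ and $\xi'=(u',r')$ be smooth returns, and define
$$\xi_n=\xi^0+\sqrt{2n}\,\big(\cos(nt)\,\xi+\sin(nt)\,\xi'\big),\qquad\xi_\infty=\xi^0+[\xi,\xi'] .$$
The main step is to prove
$$\Pi(\xi_n)\to\Pi(\xi_\infty). \tag{A.1}$$

Write $\xi_n=(u_n,r_n)$ for $n\le\infty$. Let $X^n$ equal $X$ on $[0,s]$ and afterwards solve
$$dX^n_t=\big(b(t,X^n_t)+u_n(t,X^n)\big)\,dt+\sigma(t,X^n_t)\,dB_t .$$
The coefficients are Lipschitz, so there is a unique strong solution. By Girsanov's theorem and uniqueness in law, the law of $X^n$ is equivalent to $P$, and
$$\Pi(\xi_n)=\mathbb E\Big[1_A\,\varphi(X^n)\exp\int_s^Tr_n(t,X^n)\,dt\Big]. \tag{A.2}$$
By this equivalence, (1) remains valid along $X^n$. For finite $n$, a smooth $f$ evaluated along $X^n$ therefore satisfies, on $[s,T]$,
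$$df=\sqrt{2n}\,\big(\cos(nt)\,\partial_uf+\sin(nt)\,\partial_{u'}f\big)\,dt+a\,dt+a'\cdot dB, \tag{A.3}$$
where $|a|\le C(1+|X^n_t|)$ and $|a'|\le C$. Here and below, constants do not depend on $n$.

Call a sequence of processes $\epsilon_n$ on $[s,T]$ *negligible* if
$$|\epsilon_n(t)|\le Cn^{-1/2}\Big(1+\int_s^t|X^n_v|\,dv+\|M^n\|\Big),$$
where $M^n$ is a continuous vector martingale that starts at zero and has quadratic variation at most $C$. Write $\simeq$ for equality up to a negligible sequence. Integrating by parts and using (A.3), we get
$$\int_s^t\sqrt{2n}\cos(nv)\,f\,dv\simeq-\int_s^t\big(\sin(2nv)\,\partial_uf+(1-\cos(2nv))\,\partial_{u'}f\big)\,dv,$$
$$\int_s^t\sqrt{2n}\sin(nv)\,f\,dv\simeq\int_s^t\big((1+\cos(2nv))\,\partial_uf+\sin(2nv)\,\partial_{u'}f\big)\,dv .$$
The functions $\sin(2nv)$ and $\cos(2nv)$ have primitives of order $1/n$. A second integration by parts, again with (A.3), shows that their integrals against any smooth process are negligible. Apply the first formula to the components of $\xi$ and the second to those of $\xi'$. By (4),
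$$\int_s^t\xi_n(v,X^n)\,dv=\int_s^t\xi_\infty(v,X^n)\,dv+\epsilon_n(t) \tag{A.4}$$
with $\epsilon_n$ negligible.

Thus $X^n$ solves the equation of $X^\infty$ up to an additive negligible error. The suprema of continuous martingales with uniformly bounded quadratic variation have uniformly bounded exponential moments. Gronwall's lemma therefore gives $\sup_n\mathbb E\,e^{q\|X^n\|}<\infty$ for every $q$. It follows that $\sup_n\mathbb E\,e^{q\|\epsilon_n\|}<\infty$ and $\mathbb E\|\epsilon_n\|^2\to0$.

The Lipschitz property of $b$, $\sigma$ and $u_\infty$, with Doob's inequality and Gronwall's lemma, now gives $\mathbb E\|X^n-X^\infty\|^2\to0$. The function $\varphi$ is almost surely continuous at $X^\infty$, whose law is equivalent to $P$. By the last component of (A.4), the integrands in (A.2) converge in probability to the integrand for $n=\infty$. They are bounded in $L^2$ by the exponential estimates. This proves (A.1).

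Let $\mathscr I$ be the closure of $\{\Pi(\xi):\xi\text{ traded}\}$. Clearly $\Pi(\mathscr L_1)\subset\mathscr I$. Suppose $\Pi(\mathscr L_k)\subset\mathscr I$. A member of $\mathscr L_{k+1}$ is a member of $\mathscr L_k$ plus $l$ brackets of members of $\mathscr L_k$. By (A.1), its value under $\Pi$ is a limit of values at returns of the same form with $l-1$ brackets, because the oscillating terms belong to $\mathscr L_k$. Induction on $l$, and then on $k$, gives $\Pi(\mathscr L)\subset\mathscr I$.

It remains to allow measurable coefficients. Consider the processes $\chi(t)G(X_{t_1},\dots,X_{t_l})$, where $G$ is bounded and Lipschitz, and $\chi$ is $C^\infty$ and vanishes on $[0,\max_it_i]$. Their finite sums are dense among progressive processes in $L^2(dt\otimes P)$. These sums are smooth, with all $\partial_i$ equal to zero, and they remain so after composition with a smooth truncation. Hence every bounded progressive $a$ is a limit in measure of uniformly bounded smooth processes $a^n$.

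For $\xi=\sum_ka_k\xi^{(k)}\in\overline{\mathscr L}$, the returns $\sum_ka^n_k\xi^{(k)}$ belong to $\mathscr L$. Their values over $[s,T]$ converge in probability to $V^\xi_{s,T}$ and are bounded in every $L^q$. So $\Pi(\xi)\in\mathscr I$. $\square$

**Proof that (b) implies (a) in Theorem 4.** Suppose (a) fails. Regard the $\nabla p_j$ as vector fields on $(0,T)\times\mathbb R^d$ with zero time component. The Lie algebra they generate has maximal rank $\rho<d$, and this rank is attained on an open set. There it spans an involutive distribution of constant rank.

By Frobenius' theorem, near a point $(t_0,x_0)$ of this set there are $d+1-\rho\ge2$ smooth functions with independent differentials that are annihilated by the distribution. At least one of them has non-zero spatial gradient at $(t_0,x_0)$. Multiplying it by a cutoff, we obtain $k\in C_c^\infty((0,T)\times\mathbb R^d)$, a date $t_1\in(t_0,T)$ and an open ball $O$ such that
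$$\nabla k\neq0\quad\text{and}\quad\nabla k\cdot\nabla p_j=0\ \text{ for all }j\qquad\text{on }[t_0,t_1]\times O .$$

Under $Q^g$, the process $B-\int\nabla\log h\,dt$ is a Brownian motion. For $t\in[t_0,t_1]$ define the $Q^g$-martingale
$$M_t=\int_{t_0}^t\nabla k\cdot(dB-\nabla\log h\,dv).$$
By Itô's formula,
$$M_t=k(t,B_t)-k(t_0,B_{t_0})-\int_{t_0}^t\big(\partial_vk+\tfrac12\Delta k+\nabla\log h\cdot\nabla k\big)(v,B_v)\,dv .$$
This expression is bounded and depends continuously on the path, uniformly in $t$. The same is true of the non-increasing process
$$c_t=\min_{t_0\le v\le t}\operatorname{dist}(B_v,\mathbb R^d\setminus O).$$
Put
$$H=\int_{t_0}^{t_1}c\,dM=c_{t_1}M_{t_1}-\int_{t_0}^{t_1}M\,dc .$$
The right side is bounded. It is also continuous on $\Omega$, because uniform convergence of the monotone functions $c$ implies weak convergence of the measures $dc$.

The $Q^g$-martingale $\int c\,dM$ has zero covariation with $S$, since $c_t>0$ only when $B_t\in O$. It is not identically zero, since $c_{t_0}>0$ with positive probability and $\nabla k\ne0$ on $[t_0,t_1]\times O$. For small $\delta\neq0$, the measure $(1+\delta H)Q^g$ is therefore a martingale measure different from $Q^g$, with density in $\mathscr C$. So (b) fails. $\square$
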